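# Can Any Partition Tree Adapt to the Dimension Reported by Local PCA?

Claude

*Autonomous unpublished manuscript*

## Abstract

Several kinds of spatial partition tree are known to shrink their cells quickly when the data in each cell has low covariance dimension. The empirical evidence for such structure comes from running PCA in balls centered at data points. We show that this evidence, even if obtained at every point and every radius, guarantees almost no adaptivity for any tree. We construct a distribution on $\mathbb R^D$ of Hausdorff dimension at least $0.99D$ for which every such ball has all but an $e^{-cD}$ fraction of its variance in a plane. For finite data sets, the plane can be replaced by a line. We deduce (i) a nearly optimal lower bound on the diameter decrease rate of every partition, and (ii) nearly the full curse of dimensionality for regression and nearest neighbor distances. The exponential tolerance is the right one: if it is tightened to $e^{-CD}$, local PCA does certify low-dimensional quantization rates.

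## 1 INTRODUCTION

*Local PCA* is among the oldest ways of measuring the intrinsic dimension of data [FO71]. One draws a ball around a data point, computes the covariance of the data inside it, and counts the eigenvalues needed to explain all but an $\epsilon$ fraction of the variance. If the count stays small as the center and radius vary, the data is declared low-dimensional. The hope is that statistical procedures will then behave as if the ambient dimension $D$ were small too.

For spatial partition trees, this hope has theoretical backing. [DF08] showed that a random projection split reduces the diameter of a cell at a rate governed by the *covariance dimension* of the data in that cell. [VKD09] extended this to PCA trees and 2-means trees, and [MMW12] to approximate PCA trees. To argue that low covariance dimension is verifiable in practice, [VKD09] ran local PCA on several data sets, at every data point and over a range of radii, with $\epsilon=0.1$ and $0.01$. They also suggested that the notion sits between manifold dimension and Assouad dimension.

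The theorems concern cells, however, and the measurements concern balls around data points. Can the theorems be strengthened so that they assume only what was measured? Noise is not an obstacle if we insist on flatness at every radius, since small balls would expose it. The known bad example for $k$-d trees [DF08] is not one either: it has Assouad dimension $O(\log D)$, and random projection trees handle it well.

We show that no such strengthening exists.

> For every $\eta>0$ and all large $D$, there is data in $\mathbb R^D$ on which local PCA reports dimension at most one, at every data point and every radius, and yet every partition with $2^l$ cells has squared average diameter $\Omega\big(\epsilon\, 4^{-l/((1-\eta)D)}\big)$, relative to the squared diameter of the data. This holds for $\epsilon$ as small as $e^{-cD}$ and $l$ as large as $e^{cD}$.

Both the factor $\epsilon$ and the exponent are essentially optimal. In this example the high-dimensional behavior comes from about an $\epsilon$ fraction of the data. If local PCA is allowed to report dimension two, we can do more: there is a distribution without atoms that has dimension at least $(1-\eta)D$ at *almost every* point.

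Earlier work explains why one might have expected otherwise. Multiscale PCA provably finds the right dimension when the data is assumed to lie near a sufficiently regular low-dimensional set [LMR17]. And if *all* of the data in each ball lies close to a $d$-plane, then the dimension is close to $d$ with no further assumption [MV90]. For flatness measured in mean square, the closest examples we know are those of Lerman [Ler03] and of Martikainen and Orponen [MO18]. In the latter, a heavy segment hides lighter ones, and the result is a planar measure that looks flat but is not rectifiable. We also hide light points behind heavy ones. But in a fixed ambient dimension, this device cannot inflate the dimension as $\epsilon\to0$ (Theorem 3).

The extra resource in high dimension is that a point of tiny mass can dominate the balls around a great many other points. This effect is familiar from the failure of the density theorem in Hilbert space [Pre81], from lower bounds for maximal operators [Ald21], and as "hubness" in nearest neighbor search [RNI10]. Our task is to arrange it at every center and radius at once, including balls centered at the hubs themselves, while the data branches almost as fast as volume allows. We start from a random Gaussian tree of the kind used for successive refinement [EC91], and clean it up by expurgation, as in random coding.

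We begin by fixing the notions of dimension and diameter. We then build the tree of hubs, show that it looks flat, and derive the lower bounds. Finally we prove a converse for $\epsilon\le e^{-CD}$, which locates the tolerance at which local PCA becomes a certificate at $e^{-\Theta(D)}$.

## 2 DIMENSION AND DIAMETER

### 2.1 COVARIANCE DIMENSION IN BALLS

Distances are Euclidean, and $B(x,r)$ is a closed ball. For a finite, compactly supported measure $\nu$, write

$$\operatorname{Var}(\nu)\doteq\min_{z}\int\|y-z\|^2\,d\nu(y),\qquad \operatorname{Res}_d(\nu)\doteq\min_{F}\int \operatorname{dist}(y,F)^2\,d\nu(y),$$

where $F$ ranges over affine subspaces of dimension at most $d$. Neither quantity is divided by the total mass. The measure has *covariance dimension* $(d,\epsilon)$ if $\operatorname{Res}_d(\nu)\le\epsilon\operatorname{Var}(\nu)$. Equivalently, the top $d$ eigenvalues of its covariance carry at least a $1-\epsilon$ fraction of the trace.

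**Definition 1.** *A measure $\mu$ is $(d,\epsilon)$-flat if its restriction to $B(x,r)$ has covariance dimension $(d,\epsilon)$ for every $x$ in the support of $\mu$ and every $r>0$. A data set, in which points may repeat, is $(d,\epsilon)$-flat if its empirical distribution is.*

This is the most favorable outcome of the experiment in Section 2.2 of [VKD09]. The definition in [DF09] also includes balls centered away from the data. We make no claim about that condition, and our examples do not contradict theorems that assume low covariance dimension in the cells of a tree.

We will often use the following observation. If $\nu$ gives mass at least $\lambda$ to each of two sets at distance at least $\rho$, then any point is at least $\rho/2$ from one of them, and so

$$\operatorname{Var}(\nu)\ge \lambda\rho^2/4. \tag{1}$$

### 2.2 THE DIAMETER OF A PARTITION

Let $\mu$ be a probability measure whose support has diameter $\Delta$. As in [VKD09], the average diameter $\Delta_a(\mathbf A)$ of a partition $\mathbf A$ is the root mean square distance between a random point and an independent random point of the same cell. Thus

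$$\Delta_a^2(\mathbf A)=2\sum_{A\in\mathbf A}\int_A\|y-\operatorname{mean}(A)\|^2\,d\mu(y),$$

which is twice the quantization error. Lower bounds on it apply also to the maximum data diameter. Level $l$ of a binary tree has at most $2^l$ cells, and this is the only property of trees we use.

## 3 A TREE OF HUBS

We build a set of weighted points called *hubs*. As a ball grows around any hub, it will meet a distinguished chain of hubs one at a time, each much heavier than the last. Everything else in the ball will be negligible, so the last two arrivals will determine its covariance.

It would be easy to arrange this by making each node of a tree far heavier than all its descendants together, but then the mass would stay near the root. We keep the total weight the same at every depth. To compensate, each node carries many hubs of graded weights, displaced into a small block of reserved coordinates.

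### 3.1 THE CONSTRUCTION

Fix $\eta\in(0,1)$ and set

$$\theta=\frac{\eta}{10},\quad \gamma=\frac{\theta^2}{400},\quad m=\lceil\gamma^{-2}\rceil,\quad \beta=\frac\gamma m,\quad \xi=\frac\beta{100},\quad \delta=\frac\beta{20},\quad a=\frac{\theta\xi^2}{24}.$$

In Sections 3 and 4, $D$ is sufficiently large in terms of $\eta$, and $c,C$ denote positive constants depending only on $\eta$. We have not tried to make these constants practical.

Write $\mathbb R^D=\mathbb R^{D_1}\times\mathbb R^{D_2}$ with $D_2=\lceil\theta D\rceil$, and define

$$K=\big\lfloor e^{(1-\theta)\beta D_1/2}\big\rfloor,\qquad \alpha=\frac{\ln K}{\beta},\qquad s=\frac{2\alpha}{D_1},\qquad \sigma_k=e^{-\beta k/2}.$$

Then $K$ is exponentially large in $D$, and

$$K^{-k}=\sigma_k^{2\alpha},\qquad \tfrac12\le s\le1-\theta,\qquad 2\alpha\ge(1-4\theta)D,\qquad e^{aD}\le K^{1/3}. \tag{2}$$

Let $J$ be an integer with $1\le J\le e^{aD}$. Put $t_j=m(j+1)+1$ and $T=t_J$, and note that $(T+2)^2\le K$. All random choices below are independent.

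**Procedure** `HubTree`($J$)

Take the complete $K^m$-ary tree of depth $J$. For each node $v$, at depth $j$, from the root down:

1. Set $P_v=\sigma_{t_j}^2$.
2. If $v$ is the root, set $Z_v=0\in\mathbb R^{D_1}$. If it has parent $u$, set $Z_v=Z_u+N\big(0,\frac{P_u-P_v}{D_1}I\big)$.
3. For each $i$ with $t_{j-1}<i\le t_j$ (at the root, $0\le i\le t_0$), create a hub $x=(Z_v,o_x)$ of *rank* $i$ and *weight* $K^{-i}$. Here $o_x=\sqrt{\sigma_i^2-P_v}\;U_x$, with $U_x$ uniform on the unit sphere of $\mathbb R^{D_2}$.

Consider a hub $x$ at a node $v$ of depth $j$. Write $i(x)$ for its rank, and let $t(x)=t_j$. The hubs at $v$ and its ancestors form the *chain* of $x$. The chain has one hub $h_k$ of each rank $k=0,\dots,t(x)$, and $x=h_{i(x)}$. All other hubs are *strangers* to $x$.

The value $P_v$ falls by a factor $e^{-\gamma}$ at each depth. Since $t(x)-i(x)\le m+1$, we have

$$\|o_x\|^2\le3\gamma P_v,\qquad \sigma_{i(x)}\le2\sigma_k\ \text{ for all }k\le t(x)+1. \tag{3}$$

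For $-1\le k\le t(x)$, define

$$R_k\doteq\sigma_k^2-P_v+\|o_x\|^2\in[0,\sigma_k^2].$$

For a chain hub $h_k\neq x$, this is the expected value of $\|x-h_k\|^2$. Call $x$ *good* if the following hold.

- **(G1)** For every ancestor $u$ of $v$, $\|Z_v-Z_u\|^2$ lies within a factor $1\pm\xi$ of $P_u-P_v$.
- **(G2)** For every other hub $h$ in the chain, $|U_x\cdot U_h|\le\xi$.
- **(G3)** For every $-1\le k\le t(x)$, the strangers $y$ with $\|x-y\|^2\le R_k$ have total weight at most $K^{-k-11}$.

### 3.2 THE WEIGHT OF STRANGERS

The main estimate says that by the time a ball around $x$ reaches $h_k$, it has collected far less weight from strangers than $h_k$ itself carries.

**Proposition 1.** *Fix a hub $x$ at a node $v$, and $-1\le k\le t(x)$. Condition on $U_x$ and on the vectors $Z_u$ along the path from the root to $v$, and suppose (G1) holds. Then the expected total weight of strangers $y$ with $\|x-y\|^2\le R_k$ is at most $K^{-k-20}$.*

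*Proof.* Group the strangers by their rank $i'$ and by the last common ancestor $u$ of their node and $v$ (possibly $u=v$). There are at most $(T+1)^2\le K$ groups. Fix a group and a hub $y$ in it, at a node $v'$. Then $v'$ is a proper descendant of $u$. Write

$$S=\sigma_k^2,\qquad Q=P_u,\qquad P'=P_{v'},\qquad V=Q-P',\qquad \sigma_{i'}^2=(1+z)P'.$$

Thus $\|o_y\|^2=zP'$ with $0\le z\le3\gamma$. Also $S\ge P_v$ and $sV\ge s(1-e^{-\gamma})Q\ge\gamma Q/4$. Since $K^m=e^{\alpha\gamma}$, the group has at most $(Q/P')^\alpha$ members, so its total weight is at most $((1+z)Q)^\alpha$. Define

$$\omega=1+\frac{sV}{S},\qquad q=\frac{Q}{S\omega}.$$

The probability that $\|x-y\|^2\le R_k$ is at most $\mathbb E\exp\big(\alpha(R_k-\|x-y\|^2)/S\big)$, where

$$R_k-\|x-y\|^2=S-P_v-zP'-\|Z_v-Z_{v'}\|^2+2\,o_x\cdot o_y .$$

The last two terms are conditionally independent. The vector $Z_{v'}-Z_u$ has law $N(0,VI/D_1)$, so a Gaussian integral gives

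$$\begin{aligned}\mathbb E\,e^{-\alpha\|Z_v-Z_{v'}\|^2/S}&=\omega^{-D_1/2}\exp\Big(-\frac{\alpha\|Z_v-Z_u\|^2}{S\omega}\Big)\\&\le\exp\Big(\alpha\Big[-\frac{\ln\omega}{s}-(1-\xi)q+\frac{P_v}{S}\Big]\Big).\end{aligned}$$

Here we used $\omega\ge1$ and $\|Z_v-Z_u\|^2\ge(1-\xi)Q-P_v$, which follows from (G1).

A uniform unit vector $U\in\mathbb R^{D_2}$ satisfies $\mathbb E e^{b\cdot U}\le e^{\|b\|^2/(2D_2)}$. Since $\|o_x\|^2\le3\gamma S$ and $2\alpha/D_2\le1/\theta$,

$$\mathbb E\,e^{2\alpha\, o_x\cdot o_y/S}\le\exp\Big(\alpha\cdot\frac{zP'}{S}\cdot\frac{3\gamma}\theta\Big).$$

Multiply these bounds, using $Q/S=q\omega$, $\ln(1+z)\le z$ and $1/s-1\ge\theta$. The expected contribution of the group is at most $S^\alpha e^{\alpha E}$, where

$$E=-\psi(q)-\theta\ln\omega+\xi q+z\Big[1-\frac{P'}S\Big(1-\frac{3\gamma}\theta\Big)\Big],\qquad \psi(q)\doteq q-1-\ln q. \tag{4}$$

We claim that $E\le-\theta\gamma/40$. First, $P'/S=q\omega-(\omega-1)/s\ge q-2(\omega-1)$, and $P'/S>0$. Hence

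$$(1-P'/S)_+\le(1-q)_++\min\{1,2(\omega-1)\}\le(1-q)_++3\ln\omega .$$

Next, $\psi(q)\ge(1-q)_+^2/2$, which gives $3\gamma(1-q)_+\le\psi(q)/2+9\gamma^2$. The last term of (4) is therefore at most

$$3\gamma\Big[(1-P'/S)_++\frac{3\gamma}\theta\Big]\le\frac{\psi(q)}2+9\gamma^2+9\gamma\ln\omega+\frac{9\gamma^2}\theta .$$

Also $q\le Q/(sV)\le4/\gamma$, so $\xi q\le1/(25m)\le\gamma^2$. Since $9\gamma\le\theta/2$ and $10\gamma^2+9\gamma^2/\theta\le10\gamma^2/\theta=\theta\gamma/40$, we obtain

$$E\le-\frac{\psi(q)}2-\frac\theta2\ln\omega+\frac{\theta\gamma}{40}.$$

If $q\le1/2$, then $\psi(q)\ge1/8$. If $q>1/2$, then $\omega-1\ge\gamma q\omega/4\ge\gamma/8$, so $\ln\omega\ge\gamma/10$. The claim follows in both cases.

Each group thus contributes at most $S^\alpha e^{-\alpha\theta\gamma/40}=K^{-k-\theta m/40}\le K^{-k-21}$. We finish by summing over groups. □

### 3.3 REMOVING THE BAD HUBS

Flatness must hold at every center, so the hubs that are not good have to go. Deleting hubs can only reduce the weight of strangers, so we need only keep the surviving chains intact.

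**Proposition 2.** *There is an outcome of* `HubTree`($J$) *and a set $H$ of its hubs, containing the chain of each of its members, with the following properties. For $x\in H$ with chain $h_0,\dots,h_{t(x)}$, write $\rho_k=\|x-h_k\|$.*

*(a) $H$ has exactly one hub of rank 0 and one of rank 1. The other hubs have total weight $W\in[K^{-2},4JK^{-2}]$. Those of rank at least $mJ/2$ have total weight at least $JK^{-2}/4$.*

*(b) We have $\rho_k\le2\sigma_k$ for all $k$. If $k<k'\le t(x)$ and $k\ne i(x)$, then $\rho_k-\rho_{k'}\ge\delta\sigma_k$.*

*(c) For $0\le k\le t(x)$, the strangers within distance $\rho_k+\delta\sigma_k$ of $x$ have total weight at most $K^{-k-10}$.*

*(d) Distinct $x,y\in H$ satisfy $\|x-y\|\ge\delta\max\{\sigma_{i(x)},\sigma_{i(y)}\}$.*

*(e) For $k\ge0$, the hubs of $H$ of rank greater than $k$ in any ball of radius $\delta\sigma_k/2$ have total weight at most $K^{-k}$.*

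*Proof.* We use the standard bounds $\Pr(|\chi^2_{D_1}/D_1-1|>\xi)\le2e^{-D_1\xi^2/8}$ and $\Pr(|U\cdot U'|>\xi)\le2e^{-D_2\xi^2/2}$. Both are at most $2e^{-3aD}$. By Proposition 1 and Markov's inequality, the probability that (G1) holds and (G3) fails is at most $(T+2)K^{-9}$. So a given hub is bad with probability at most $4(T+1)e^{-3aD}+K^{-8}$.

Let $H$ consist of the hubs whose entire chain is good. It contains the chain of each of its members. Chains have at most $T+1\le Ce^{aD}$ members, so each hub belongs to $H$ with probability at least $1/2$.

Before deletion, the hubs of rank $mj+2$ have total weight exactly $K^{-2}$, for each $0\le j\le J$. At least $J/2$ values of $j$ satisfy $j\ge J/2$. The expected surviving weight of rank at least $mJ/2$ is therefore at least $JK^{-2}/4$. Fix an outcome attaining this. Then $H$ is nonempty, so it contains all hubs at the root. The hubs of rank at least 2 at any one depth weigh at most $2K^{-2}$ in total. This proves (a).

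Let $k\ne i(x)$, and let $u$ be the node carrying $h=h_k$. Then

$$\rho_k^2=\|Z_v-Z_u\|^2+\|o_x\|^2+(\sigma_k^2-P_u)-2\,o_x\cdot o_h .$$

Since $P_v\le P_u\le\sigma_k^2$, conditions (G1), (G2) and (3) give $|\rho_k^2-R_k|\le2\xi\sigma_k^2$. The upper bound $\rho_k^2\le R_k+2\xi\sigma_k^2$ also holds for $k=i(x)$, where $\rho_k=0$. It follows that $\rho_k\le2\sigma_k$, and that for $k,k'$ as in (b),

$$\rho_k^2-\rho_{k'}^2\ge\sigma_k^2-\sigma_{k'}^2-4\xi\sigma_k^2\ge\beta\sigma_k^2/4 .$$

Dividing by $\rho_k+\rho_{k'}\le4\sigma_k$ proves (b). Similarly,

$$(\rho_k+\delta\sigma_k)^2\le R_k+(2\xi+5\delta)\sigma_k^2\le R_k+\beta\sigma_k^2\le R_{k-1},$$

so (c) follows from (G3).

For (d), suppose $k=i(y)\le i(x)$. If $y$ is in the chain of $x$, apply (b) with $k'=i(x)$. Otherwise $y$ is a stranger of weight $K^{-k}$, and (c) forces $\|x-y\|>\delta\sigma_k$.

For (e), pick a hub $x\in H$ of rank greater than $k$ in the ball, if there is one. By (c), its strangers in the ball weigh at most $K^{-k-10}$. Its chain hubs of rank greater than $k$ weigh at most $2K^{-k-1}$. □

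### 3.4 FROM HUBS TO CLUSTERS

Translate $H$ so that the hub of rank 0 is the origin. By (b), $H\subset B(0,2)$. Fix an integer $M$ with $1\le M\le e^{aD}$, which will play the role of $1/\epsilon$.

Reset the weights of the two hubs of ranks 0 and 1 to $MW$, and write $w(x)$ for the resulting weights. These two hubs lie in every chain, so the bounds on strangers are unaffected. The total weight is now $(2M+1)W$. Since $K^{-2}\le MW\le K^{-1}$,

$$K^{-i(x)-2}\le w(x)\le K^{-i(x)}. \tag{5}$$

Define a radius $r_x$ for each hub by

$$w(x)\,r_x^2=K^{-i(x)-9/2}\sigma_{i(x)}^2,\qquad\text{so that}\qquad K^{-9/2}\le r_x^2/\sigma_{i(x)}^2\le K^{-5/2}. \tag{6}$$

Given a probability measure $\nu$ on $B(0,3)$, replace each $x\in H$ by the image of $\nu$ under $y\mapsto x+r_xy$, scaled to have mass $w(x)$. Call this the *cluster* of $x$, and let $\widehat\nu$ be the sum of the clusters. The half-integer exponent in (6) ensures that the spread inside a cluster never ties with the contribution of another chain hub.

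Each cluster lies within $\sigma_{i(x)}/K$ of its hub. By (d), the clusters of distinct hubs $x,y$ are at distance at least

$$\tfrac\delta2\max\{\sigma_{i(x)},\sigma_{i(y)}\}. \tag{7}$$

**Proposition 3.** *We have $\operatorname{Var}(\widehat\nu)\ge cMW$ and $\operatorname{Res}_1(\widehat\nu)\le CW$. Suppose further that $\operatorname{Var}(\nu)>0$, and let $B$ be a ball, centered in the support of $\widehat\nu$, that meets at least two clusters. Then $\widehat\nu|_B$ has covariance dimension $(2,\epsilon')$, where*

$$\epsilon'=C\cdot\frac{1/M+\operatorname{Res}_1(\nu)}{\operatorname{Var}(\nu)} .$$

*If $\nu$ is uniform on two points, it has covariance dimension $(1,\epsilon')$.*

*Proof.* Let $B$ have radius $r$ and center in the cluster of $x$, and write $i=i(x)$ and $t=t(x)$. By (7), $B$ contains the whole cluster of $x$.

Say a chain hub is *inside* if $B$ holds at least half the mass of its cluster. Say it is *grazed* if it is not inside but $B$ meets its cluster. When $\nu$ is uniform on two points, no hub is grazed. In each case below we fit a line, and extend it to a plane only if there is a grazed hub.

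Suppose $B$ meets the cluster of some $h_k\ne x$. Then it contains the clusters of all $h_{k'}$ with $k<k'\le t$. Indeed, (b) gives a gap of $\delta\sigma_k$, while by (3) the errors from replacing hubs by points of their clusters total at most $6\sigma_k/K$.

Let $f\le t+1$ be the least index such that $h_f,\dots,h_t$ are all inside. By the previous paragraph, the inside hubs are exactly these and $x$, and only $h_{f-1}$ can be grazed.

*Case 1: $f=0$.* By (1) and (7), applied to $h_0$ and $h_1$, the variance is at least $cMW$. Take the line through these two hubs. By (6), their clusters contribute at most $CK^{-9/2}\le CW$ to the residual. The other clusters contribute at most $CW$. The ratio is at most $C/M$, which suffices since $\operatorname{Var}(\nu)\le9$. The same computation, for the whole of $\widehat\nu$, proves the first sentence of the proposition.

Now suppose $f\ge1$. Since $h_{f-1}$ is not inside,

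$$r\le\rho_{f-1}+3\sigma_{f-1}/K\le C\sigma_f .$$

If $B$ meets the cluster of a stranger $y$, then $\|x-y\|\le r+\sigma_i/K+\sigma_{i(y)}/K$. By (d), $\sigma_{i(y)}\le\|x-y\|/\delta$. As $K$ is large, it follows that $\|x-y\|\le\rho_{f-1}+\delta\sigma_{f-1}$. So by (c),

$$\text{the clusters of strangers put mass at most }K^{-f-9}\text{ in }B. \tag{8}$$

*Case 2: $f\ge1$, at least two hubs are inside, and $i\ge f-4$.* Let $g,g'$ be the two inside hubs of least rank, in that order, and let $p$ be the rank of $g'$. If $i\ge f$, they are $h_f,h_{f+1}$. Otherwise they are $x,h_f$, and $i\le f-2$ because $h_{f-1}$ is not inside. Either way, $p\in\{f,f+1\}$ and $p\ge2$, and the rank of $g$ lies between $p-4$ and $f$. By (1) and (7), the variance is at least $cK^{-p}\sigma_f^2$.

Take the affine span of $g$, $g'$ and the grazed hub, if any. These hubs all have rank at least $p-4$, so by (6) their clusters contribute at most $CK^{-p-1/2}\sigma_f^2$ to the residual. By (8), the rest of $B$ has mass at most $2K^{-p-1}+K^{-f-9}$, and it lies within $C\sigma_f$ of $g$. The ratio of residual to variance is at most $CK^{-1/2}\le C/M$.

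*Case 3: $f\ge1$, and either $x$ is the only inside hub or $i\le f-5$.* In both situations $f\ge i$, and any inside hub other than $x$ has rank at least $i+5$. By (6), the cluster of $x$ alone supplies variance $K^{-i-9/2}\sigma_i^2\operatorname{Var}(\nu)$.

Take the affine span of the best line for this cluster and the grazed hub, if any. The cluster of $x$ contributes at most $K^{-i-9/2}\sigma_i^2\operatorname{Res}_1(\nu)$ to the residual. The line passes through $B$, so the strangers and the other inside hubs contribute at most $CK^{-i-5}\sigma_i^2$. Together these amount to at most a $C(K^{-1/2}+\operatorname{Res}_1(\nu))/\operatorname{Var}(\nu)$ fraction of the variance.

Finally, suppose $h=h_{f-1}$ is grazed, with mass $\lambda>0$ in $B$. It contributes at most $9\lambda r_h^2$ to the residual. By (1) and (7), the variance is at least $c\min\{\lambda,w(x)\}\sigma_{f-1}^2$. By (5), (6) and $f\ge i$, the ratio is at most

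$$C\max\Big\{\frac{r_h^2}{\sigma_{f-1}^2},\ \frac{w(h)\,r_h^2}{w(x)\,\sigma_{f-1}^2}\Big\}\le CK^{-3/2}.$$

Since $K^{-1/2}\le1/M$, this completes the proof. □

## 4 LOWER BOUNDS

### 4.1 FINITE DATA SETS

Taking each cluster to be a pair of points gives data that looks one-dimensional everywhere.

**Theorem 1.** *For every $\eta\in(0,1)$ there are $c,C>0$ such that the following holds for all large $D$. Let $e^{-cD}\le\epsilon\le1/2$ and $1\le L\le e^{cD}$. There is a $(1,\epsilon)$-flat data set in $\mathbb R^D$, with at most $2^{C(L+D)}$ points counting repetitions and with diameter $\Delta>0$, such that every partition $\mathbf A$ into at most $2^l$ cells, $0\le l\le L$, satisfies*

$$\Delta_a^2(\mathbf A)\ \ge\ c\,\epsilon\;4^{-l/((1-\eta)D)}\,\Delta^2 .$$

*Proof.* Take $J=\lceil(L+3)/\log_2K\rceil$ and $M=\lceil C/\epsilon\rceil$. Both are at most $e^{aD}$ if $c<a$. Let $\nu$ be uniform on two antipodal unit vectors, so that $\operatorname{Var}(\nu)=1$ and $\operatorname{Res}_1(\nu)=0$.

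A ball meeting only one cluster contains at most two distinct points. Proposition 3 handles all other balls, so $\widehat\nu$ is $(1,\epsilon)$-flat. Multiplying by $2K^T$ turns its masses into integer multiplicities, whose sum is at most $K^T\le2^{C(L+D)}$.

Put $N=2^l$, and let $k$ be the least integer with $K^{k-2}\ge8N$. Then $k\le J+3<mJ/2$. Draw balls of radius $\delta\sigma_k/2$ around the cell means. By (e), the hubs of rank greater than $k$ in these balls weigh at most $NK^{-k}\le K^{-2}/8$.

By (a), the hubs of rank greater than $k$ outside these balls therefore weigh at least $JK^{-2}/8\ge W/32$. Their clusters are at least $\delta\sigma_k/4$ from every cell mean. Dividing by the total weight $(2M+1)W$ gives $\Delta_a^2(\mathbf A)\ge c\,\sigma_k^2/M$.

Since $K^k\le8NK^3$, equation (2) gives

$$\sigma_k^2=K^{-k/\alpha}\ge e^{-3\beta}(8N)^{-1/\alpha}\ge c\,N^{-2/((1-\eta)D)} .$$

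As $\Delta\le6$, the theorem follows. □

The factor $\epsilon$ is necessary: on $(1,\epsilon)$-flat data, $N$ equal slabs orthogonal to the principal direction achieve $\Delta_a^2(\mathbf A)\le(\epsilon+N^{-2})\Delta^2$. The exponent is optimal up to $\eta$: by a volume argument, any data in $\mathbb R^D$ has a partition into $2^l$ cells with $\Delta_a^2(\mathbf A)=O(4^{-l/D})\Delta^2$.

In particular, Proposition 6 of [VKD09] gives axis-parallel trees a long-run rate of $O(D)$ levels per halving of the diameter, with no assumption on the data. Even on $(1,\epsilon)$-flat data, no splitting rule can guarantee better than this order.

### 4.2 DISTRIBUTIONS WITHOUT ATOMS

In Theorem 1, most of the data sits in the two top clusters. To make the high-dimensional behavior typical, we take each cluster to be a copy of the whole distribution. A random point then passes through an infinite sequence of hubs. Deep hubs are rare in this sequence, but each spans so many scales that together they account for nearly all of them.

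**Theorem 2.** *For every $\eta\in(0,1)$ there is $c>0$ such that for all large $D$, some compactly supported probability measure $\mu$ on $\mathbb R^D$ is $(2,e^{-cD})$-flat and satisfies*

$$\liminf_{r\to0}\frac{\ln\mu(B(y,r))}{\ln r}\ \ge\ (1-\eta/2)D\qquad\text{for $\mu$-almost every }y .$$

*In particular, every set of positive measure has Hausdorff dimension greater than $(1-\eta)D$.*

*Proof.* Take $J=\lfloor e^{aD}\rfloor$ and $M=\lfloor\sqrt J\rfloor$, and let $p_x=w(x)/((2M+1)W)$. The maps $\phi_x(y)=x+r_xy$ are contractions of $B(0,3)$ into itself. For any finite family of contractions with positive probabilities, there is a unique probability measure $\mu$ with $\mu=\sum_xp_x\,\mu\circ\phi_x^{-1}$, and its support is the union of its images under the maps [Hut81]. Thus $\mu$ is a multiple of $\widehat\mu$.

The first sentence of Proposition 3 gives $\operatorname{Var}(\mu)\ge c$ and $\operatorname{Res}_1(\mu)\le C/M$. The rest of it then shows that a ball centered in the support and meeting two clusters has covariance dimension $(2,C/M)$.

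If the ball meets only the cluster of $x$, apply $\phi_x^{-1}$. This gives a ball centered in the support, with the same covariance dimension and at least twice the radius. After finitely many such steps the ball meets two clusters. So $\mu$ is $(2,C/M)$-flat, and $C/M\le e^{-cD}$.

Call the image of the support under $\phi_{x_1}\circ\dots\circ\phi_{x_k}$ a *cylinder*, and call $\prod_jr_{x_j}$ its *scale*. Its mass is $\prod_jp_{x_j}$. If $\zeta>0$ is the least distance between two clusters, a cylinder is at least $\zeta$ times its scale from the rest of the support. A $\mu$-random point lies in the cylinders of an i.i.d. sequence $x_1,x_2,\dots$ with law $p$. By the strong law of large numbers, the limit inferior in the statement is almost surely at least

$$\frac{\sum_xp_x\ln(1/p_x)}{\sum_xp_x\ln(1/r_x)}\ \ge\ \frac{(I-2)\ln K}{\beta I/2+\frac94\ln K},\qquad I\doteq\sum_xp_x\,i(x). \tag{9}$$

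Here we used $p_x\le K^{2-i(x)}$, which follows from $W\ge K^{-2}$, together with (6).

By (a), the hubs of rank at least $mJ/2$ have probability at least $1/(48M)$. So $I\ge cJ/M$, which is exponentially large in $D$, while $\ln K=O(D)$. The right side of (9) is therefore $(1-o(1))\,2\alpha$. By (2), it exceeds $(1-\eta/2)D$ for large $D$. The statement about Hausdorff dimension follows from the mass distribution principle. □

The covering dimension of the support is at least its Hausdorff dimension. So flatness in data-centered balls does not control even the most general of the four notions of dimension compared in [VKD09].

### 4.3 STATISTICAL TASKS

The same distribution is hard for the tasks that motivate partition trees.

**Proposition 4.** *Let $\mu$ be the measure constructed for Theorem 2, and let $d_0=(1-\eta)D$.*

*(i) In any partition with $N$ cells, the cells of data diameter at most $N^{-1/d_0}$ have total mass $o(1)$ as $N\to\infty$.*

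*(ii) Draw $n$ points and a query independently from $\mu$. With probability tending to 1, the query's nearest neighbor is farther than $n^{-1/d_0}$.*

*(iii) Consider regression from $n$ independent samples $(X,f(X)+N(0,1))$ with $X\sim\mu$. For every estimator $\hat f$ and all large $n$, some 1-Lipschitz $f$ has $\mathbb E\|\hat f-f\|_{L^2(\mu)}^2\ge c_\mu\, n^{-2/(2+d_0)}$, where $c_\mu>0$ depends only on $\mu$ and $\eta$.*

*Proof.* Fix $d_1$ strictly between $d_0$ and $(1-\eta/2)D$. Let $G$ be the set of $y$ with $\mu(B(y,r))\le r^{d_1}$ for all $r\le r_0$. By Theorem 2, $\mu(G)\to1$ as $r_0\to0$.

For (i), the cells in question that meet $G$ have total mass at most $N^{1-d_1/d_0}$ once $N$ is large. For (ii), a query in $G$ has a sample point within $n^{-1/d_0}$ with probability at most $n^{1-d_1/d_0}$.

For (iii), choose $r_0$ so that $\mu(G)\ge1/2$. For small $r$, divide the support into the maximal cylinders of scale at most $r$. They have diameter at most $6r$ and are at least $\zeta r$ apart. Give $f$ an independent, uniformly random value $\pm\zeta r/2$ on each. Then $f$ is 1-Lipschitz on the support, and so extends to a 1-Lipschitz function on $\mathbb R^D$.

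A cylinder $A$ meeting $G$ has mass at most $(6r)^{d_0}$. Flipping its sign changes the law of the sample by a Kullback–Leibler divergence of $n\mu(A)\zeta^2r^2/2$. This is at most $1/2$ when $r$ is a small enough multiple of $n^{-1/(2+d_0)}$. By Pinsker's inequality, the two laws are then within total variation $1/2$. The expected squared error on $A$ is thus at least $\frac12(\zeta r/2)^2\mu(A)$. Summing over these cylinders proves (iii). □

## 5 WHEN LOCAL PCA IS A CERTIFICATE

The examples withstand a tolerance of $e^{-cD}$. They cannot withstand much less, because a ball in $\mathbb R^D$ has only exponentially many places in which to hide light mass.

**Theorem 3.** *For every integer $d\ge1$ and real $d'>d$, there is $C=C(d,d')$ with the following property. Let $\mu$ be a compactly supported $(d,e^{-CD})$-flat probability measure on $\mathbb R^D$. Then for every $N\ge1$, some partition $\mathbf A$ with at most $N$ cells satisfies*

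$$\Delta_a^2(\mathbf A)\le C\,N^{-2/d'}\Delta^2 .$$

*Proof.* For $\tau\in(0,1/4)$, put $N_1=(5/\tau)^d$, $N_2=(33/\tau)^D$ and $C_0=(2N_1)^{2/d'}$. Since $d'>d$, we can choose $\tau=\tau(d,d')$ with $9^d\tau^2C_0\le1/2$. Choose $C\ge2C_0$ so that $\epsilon\doteq e^{-CD}\le\tau^2/(512N_2^3)$ for all $D\geq 1$.

We claim that for every $x$ in the support, every $r>0$ and every real $N\ge1$, some set $Y$ of at most $N$ centers satisfies

$$\int_{B(x,r)}\operatorname{dist}(y,Y)^2\,d\mu(y)\le C_0N^{-2/d'}r^2\lambda,\qquad \lambda\doteq\mu(B(x,2r)). \tag{10}$$

Taking $r=\Delta$ and the Voronoi partition of $Y$ then proves the theorem.

We use induction on $\lfloor N\rfloor$. If $N<2N_1$, take $Y=\{x\}$. Otherwise, flatness provides an affine subspace $F$ of dimension at most $d$ with

$$\int_{B(x,2r)}\operatorname{dist}(y,F)^2\,d\mu(y)\le4\epsilon r^2\lambda. \tag{11}$$

Call a support point in $B(x,r)$ *near* if it is within $\tau r/4$ of $F$, and *far* otherwise. We serve each class with at most $N/2$ centers, at a cost of at most half the right side of (10).

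Take a maximal $\tau r$-separated set of near points. Their projections on $F$ are $\tau r/2$-separated. By a volume argument in $F$, there are at most $N_1$ of them, and the balls of radius $2\tau r$ around them overlap at most $9^d$ times. These balls lie in $B(x,2r)$. Apply the induction hypothesis at each of these points, with radius $\tau r$ and $N/(2N_1)$ centers. The total cost is at most $9^d\tau^2C_0\cdot C_0N^{-2/d'}r^2\lambda$, as required.

By (11), the far points have mass at most $64\epsilon\lambda/\tau^2$. If $N<2N_2$, serve them with the single center $x$. The cost is at most

$$64\epsilon r^2\lambda/\tau^2\le\tfrac12(2N_2)^{-2}r^2\lambda\le\tfrac12N^{-2/d'}r^2\lambda .$$

If $N\ge2N_2$, cover them by at most $N_2$ balls of radius $\tau r/16$ centered at far points. Each doubled ball lies in $B(x,2r)$ and is at least $\tau r/8$ from $F$, so by (11) it has mass at most $256\epsilon\lambda/\tau^2$. Apply the induction hypothesis to each ball with $N/(2N_2)$ centers. The total cost is at most $4N_2^3\epsilon\cdot C_0N^{-2/d'}r^2\lambda$, again as required. □

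Fix any $d$ and $d'>d$. By Theorem 3, $(d,\epsilon)$-flatness guarantees the quantization rate $N^{-2/d'}$, with a constant free of $D$, when $\epsilon\le e^{-CD}$. By Theorem 1, applied with $l=L=D^2$, no such guarantee holds when $\epsilon\ge e^{-cD}$. We do not know the critical constant between $c$ and $C$, nor whether Theorem 2 remains true with lines in place of planes.
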